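# Near-Optimal Function Query Complexity of Nonconvex Zeroth-Order Finite-Sum and Online Optimization under $\ell_1$ and $\ell_2$ Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth nonconvex losses with convex penalties, the zeroth-order ADMM methods of Huang, Gao, Pei and Huang use $O(nd+d\sqrt n\,\epsilon^{-1})$ function queries on finite sums and $O(d\epsilon^{-3/2})$ queries online. We study how far these bounds can be lowered when the penalties limit the $\ell_1$ and $\ell_2$ norms of the variable. Function values are exact, proximal steps on the known penalties are free, and the output is a primal point whose squared gradient mapping is at most $\epsilon$. For fixed budgets and $d\ge\epsilon^{-1}$, we give a method that uses
$$\tilde O\big(n\min\{d,\epsilon^{-2}\}+\min\{\sqrt{nd}\,\epsilon^{-3/2},\ \epsilon^{-5/2}\}\big)$$
queries on finite sums and $\tilde O(\epsilon^{-5/2})$ queries online. It needs no sparsity of the gradients. Our main result is a lower bound for all randomized algorithms that matches the method in every parameter, up to logarithmic factors, once the dimension and the normalized inverse accuracy exceed a polylogarithmic threshold. The lower bound holds on each constraint set in a family that includes the $\ell_1$ ball, the Euclidean ball, the cube, group lasso balls with bounded group size and overlap, and their intersections.

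## 1 Introduction

Zeroth-order methods minimize a loss from its values alone, as is necessary in black-box adversarial attacks. Their cost is measured by the number of function queries. Huang et al. [1] considered the problem
$$\min_{x,\{y_j\}}\ f(x)+\sum_{j=1}^m\psi_j(y_j)\quad\text{s.t.}\quad Ax+\sum_{j=1}^mB_jy_j=c,\tag{1}$$
where $f=\mathbb E f_\xi$ is a smooth nonconvex loss on $\mathbb R^d$ and the penalties $\psi_j$ are convex. In the *finite-sum* setting, $\xi$ is uniform on $[n]$. In the *online* setting, which we denote by $n=\infty$, its distribution is unknown.

Only the loss requires queries. We therefore collect the known part of (1) into
$$h(x)=\inf\Big\{\sum_j\psi_j(y_j): Ax+\sum_jB_jy_j=c\Big\}$$
and study $f+h$.

The query bounds of [1] are linear in $d$ for all penalties. Yet the attack problem that motivates them limits the group lasso norm, the $\ell_2$ norm and the $\ell_\infty$ norm of the perturbation. We ask how many queries such limits save when nothing is known about the loss beyond its smoothness, initial gap and variance. Table 1 gives the answer for fixed budgets.

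**Table 1.** Query complexity with the smoothness, gap, variance and budgets fixed. The rows marked $\tilde\Theta$ concern a primal stationary point on any constraint set in Theorem 2, with $d$ and $\epsilon^{-1}$ above a polylogarithmic threshold. The methods of [1] also return a multiplier (see Remark 1).

| Type | Reference | Dimension | Function query complexity |
|---|---|---|---|
| Finite-sum | [1] | any | $O(nd+d\sqrt n\,\epsilon^{-1})$ |
| | This paper | $d\le\epsilon^{-1}$ | $\tilde\Theta(nd+d\min\{\sqrt n\,\epsilon^{-1},\epsilon^{-3/2}\})$ |
| | This paper | $\epsilon^{-1}\le d\le\epsilon^{-2}$ | $\tilde\Theta(nd+\min\{\sqrt{nd}\,\epsilon^{-3/2},\epsilon^{-5/2}\})$ |
| | This paper | $d\ge\epsilon^{-2}$ | $\tilde\Theta(n\epsilon^{-2}+\epsilon^{-5/2})$ |
| Online | [1] | any | $O(d\epsilon^{-3/2})$ |
| | This paper | any | $\tilde\Theta(\min\{d,\epsilon^{-1}\}\epsilon^{-3/2})$ |

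Our **main contributions** are as follows.

1. For every convex penalty that is minimized at the starting point and has a bounded sublevel set, we bound the query complexity in terms of the $\ell_1$ and $\ell_2$ radii of that set (Theorem 1).
2. We prove a matching lower bound, up to logarithms, on each constraint set of an explicit family (Theorem 2). It allows randomization, infeasible queries and unlimited reuse of samples.
3. It follows that the rates of [1] are nearly optimal on large Euclidean balls and cubes. On an $\ell_1$ ball, the optimal dimension factor in the accuracy term falls from $d$ to $\sqrt d$ and then to a polylogarithm.

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. The letters $C$ and $c$ denote positive constants that may change between occurrences. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of the logarithm $\ell$ defined in Section 3.1.

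## 2 Related Work

### 2.1 Zeroth-Order Methods

Our method uses the recursive estimator of SARAH and SPIDER [3, 4], and it mixes coordinate and random differences as in [1, 2]. It also uses the fact that random-direction estimators are accurate in $\ell_\infty$, which is known from convex optimization in $\ell_1$ geometry [5, 6]. Logarithmic dependence on $d$ has been obtained for sparse or compressible gradients [7, 8, 9], and for convex problems with weakly sparse solutions [10]. Our assumptions on the loss include neither sparsity nor convexity.

### 2.2 Lower Bounds

First-order lower bounds for stationary points rest on chains of hidden directions [11, 12]. The finite-sum case with individually smooth components is treated in [13]. The closest zeroth-order results, in our convention for $\epsilon$, are the following.

- Xia and Yuan [14] prove unconstrained bounds of $\Omega(d\epsilon^{-1})$ for a single function and $\Omega(d\epsilon^{-2})$ for Lipschitz samples with a smooth mean. Both require $d\gtrsim\epsilon^{-1}\log\epsilon^{-1}$.
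- Zhang et al. [15] prove the latter rate when queries are restricted to a Euclidean ball.
- Peng et al. [16] treat losses with a bounded curvature trace, and Dorn et al. [17] treat convex problems on $\ell_p$ balls.

These results do not give the $\sqrt{nd}\,\epsilon^{-3/2}$ or $\epsilon^{-5/2}$ rates of Table 1.

Several of our tools have precedents. Fixed Gaussian perturbations of a hidden direction, and a comparison with an oracle that suppresses future stages, appear in [15]. Recursive hard instances appear in [14, 19], and lower bounds in fixed dimension in [18, 19]. Lemma 6 is related to lower bounds for adaptive sensing [20]. The new difficulty is to make an algorithm solve a long sequence of sparse recovery problems in the same coordinates, within one $\ell_1$ budget, without creating a stationary point along the way.

## 3 A Faster Zeroth-Order Method

### 3.1 Preliminary

A query returns the exact value $f_\xi(x)$ at any $x\in\mathbb R^d$. In the finite-sum setting the algorithm chooses $\xi$. In the online setting it draws independent samples and may query any sample it has drawn. All other computation is free.

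Fix budgets $0<r_2\le r_1\le\sqrt d\,r_2$ and define
$$\mathcal B=\{x:\|x\|_1\le r_1,\ \|x\|\le r_2\},\qquad \mathcal P=\{x:\|x\|_1\le r_1,\ \|x\|_\infty\le r_2^2/r_1\}\subseteq\mathcal B.$$
Let $L$, $\Delta$ and $\sigma^2$ be the bounds on smoothness, initial gap and variance specified in Section 4. Put
$$T=\frac{L\Delta}{\epsilon},\qquad D=\frac{L^2r_2^2}{\epsilon},\qquad V=\frac{\sigma^2}{\epsilon},\qquad s=\min\Big\{d,\frac{L^2r_1^2}{\epsilon}\Big\},$$
$$T'=\min\{T,D\},\qquad d_*=\min\{d,sT\},\qquad N=\min\{nd_*,\ d_*+sV\}.$$
These quantities are unchanged by rescaling the variable or the objective. We assume $T,D\ge1$, so that $1\le s\le d_*\le N$. The query complexity will turn out to be
$$\boxed{\ \mathcal Q=N+T'\sqrt{s\,\min\{N,\ sD\}}\ }\tag{2}$$
up to logarithms. Let $\ell$ be the logarithm of $3$ plus the sum of those among $d,n,T,D,V$ that are finite.

### 3.2 The Algorithm

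Write $f_\xi^x=f_\xi(x+\cdot)$ and $f^x=f(x+\cdot)$. For a radius $\nu>0$ and a base batch size $b_0$, define
$$\mathrm{Coo}[\phi]=\sum_{j=1}^d\frac{\phi(\nu \mathbf e_j)-\phi(-\nu \mathbf e_j)}{2\nu}\,\mathbf e_j,\qquad \mathrm{Uni}_t[\phi_\xi]=\frac db\sum_{j=1}^b\frac{\phi_{\xi_j}(\nu u_j)-\phi_{\xi_j}(0)}{\nu}\,u_j.$$
Here $b=\lceil tb_0\rceil$, the $\mathbf e_j$ are the coordinate vectors, the $\xi_j$ are fresh samples, and the $u_j$ are independent uniform unit vectors.

The estimate $\mathrm{Fresh}(x)$ is given by the following table, in which $\xi_0$ is one new sample.

| | $d\le sT$ | $d>sT$ |
|---|---|---|
| $N=nd_*$ | $\mathrm{Coo}[f^x]$ | $\mathrm{Uni}_T[f^x]$ |
| $N<nd_*$ | $\mathrm{Coo}[f^x_{\xi_0}]+\mathrm{Uni}_{1+V}[f^x_\xi-f^x_{\xi_0}]$ | $\mathrm{Uni}_{T+V}[f^x_\xi]$ |

In the first row, each value of $f$ costs $n$ queries. With $b_0=\tilde O(s)$, every entry costs $\tilde O(N)$ queries.

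**Algorithm 1.** Let $\bar h$ be $h$ plus the indicator of $50\mathcal B$. Set $x_0=0$ and $q=\lceil\sqrt{\min\{N/s,D\}}\rceil$. For $k=0,\dots,K-1$:

1. If $k=0$, or if $q\mid k$ and $N\le sD$, set $v_k=\mathrm{Fresh}(x_k)$.
2. If $k>0$, $q\mid k$ and $N>sD$, set $v_k=v_0+\mathrm{Uni}_D[f_\xi^{x_k}-f_\xi^{x_0}]$.
3. If $q\nmid k$, set $v_k=v_{k-1}+\mathrm{Uni}_q[f_\xi^{x_k}-f_\xi^{x_{k-1}}]$.
4. Set $x_{k+1}=\mathrm{prox}_{\bar h/L}(x_k-v_k/L)$.

Output $x_\zeta$, where $\zeta$ is uniform on $\{0,\dots,K-1\}$.

The inner batch has size about $qs$, compared with $qd$ in the mixed estimator of [1]. Step 4 solves a known convex problem. It may take more computation than an ADMM sweep, but it uses no queries.

## 4 Theoretical Analysis

This section states the results. Their proofs are in the appendix.

**Definition 1.** Let $x^+=\mathrm{prox}_{h/L}(x-\nabla f(x)/L)$ and $\mathcal G(x)=L(x-x^+)$. The point $x$ is *$\epsilon$-stationary* if $\|\mathcal G(x)\|^2\le\epsilon$.

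**Assumption 1.** Every $f_\xi$ has an $L$-Lipschitz gradient on $\mathbb R^d$.

**Assumption 2.** We have $f(0)-\inf_{\mathbb R^d}f\le\Delta$.

**Assumption 3.** For all $x$, we have $\mathbb E\nabla f_\xi(x)=\nabla f(x)$ and $\mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^2\le\sigma^2$. For finite sums, $\sigma=\infty$ is allowed.

**Assumption 4.** The function $h$ is closed and convex, $h\ge h(0)=0$, and $\{h\le\Delta\}\subseteq\mathcal B$.

Assumptions 1–3 are the conditions that [1] places on the loss. The inclusion in Assumption 4 holds with $r_1=r_2=\Delta/\tau$ whenever $h\ge\tau\|\cdot\|_1$. This covers a lasso penalty, or a group lasso penalty whose groups have bounded size and cover all coordinates, together with any further nonnegative penalties that vanish at $0$.

**Remark 1.** In [1], stationarity is the squared KKT residual of a triple $(x,y,\lambda)$. For the splitting $x=y$, a triple with squared residual at most $\epsilon$ satisfies $\|\mathcal G(x)\|\le2(1+L)\sqrt\epsilon$, because the proximal map is nonexpansive. Lower bounds for Definition 1 therefore transfer to that criterion.

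Conversely, let $x$ be $\epsilon$-stationary and let $\|v-\nabla f(x)\|^2\le\epsilon$. Any KKT triple of the proximal subproblem at $x-v/L$ then has squared residual at most $25\epsilon$ for (1). Obtaining such a $v$ with constant probability takes $O(d\min\{n,1+V\})$ further queries, once.

### 4.1 Convergence Analysis of Algorithm 1

**Theorem 1.** *Under Assumptions 1–4, there are choices $K=O(T')$, $b_0=O(s\log^2(2d))$ and $\nu>0$ for which Algorithm 1 returns an $\epsilon$-stationary point with probability at least $2/3$. It uses $O(\mathcal Q\log^2(2d))$ queries.*

**Remark 2.** For fixed $L,\Delta,r_1,r_2$, we have $T\asymp D\asymp\epsilon^{-1}$ and $s\asymp\min\{d,\epsilon^{-1}\}$. Setting $V=\infty$ in (2) gives the finite-sum rows of Table 1. Setting $n=\infty$ and $V\asymp\epsilon^{-1}$ gives the online row.

### 4.2 Lower Bound on Function Query Complexity

**Theorem 2.** *For each $c_0\in(0,1]$ there is a constant $C$ with the following property. Suppose that $\min\{d,T,D\}\ge C\ell^{20}$. Let $h$ be the indicator of any closed convex set $X$ with*
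$$c_0\mathcal P\subseteq X\subseteq\mathcal B.$$
*If a randomized algorithm returns an $\epsilon$-stationary point with probability at least $2/3$ for every loss satisfying Assumptions 1–3, then it makes at least $\mathcal Q/(C\ell^{24})$ queries in the worst case. This holds in both the finite-sum and the online setting.*

**Remark 3.** The set $X$ is fixed and known to the algorithm. The $\ell_1$ ball corresponds to $r_1=r_2$. The Euclidean ball and the cube correspond to $r_1=\sqrt d\,r_2$. The theorem also covers the three norms of the attack problem in [1], imposed as constraints:
$$X=\Big\{x:\ \sum_G\|x_G\|\le a_1,\ \|x\|\le a_2,\ \|x\|_\infty\le a_3\Big\}.$$
For overlapping $3\times3$ windows, $\|x\|_1/3\le\sum_G\|x_G\|\le9\|x\|_1$. We may therefore take $r_1=\min\{3a_1,\sqrt d\,a_2,da_3\}$, $r_2=\min\{r_1,a_2,\sqrt{r_1a_3}\}$ and $c_0=1/27$.

**Remark 4.** On a sufficiently large Euclidean ball or cube, $\mathcal Q$ is $nd+d\sqrt n\,T$ for finite sums without a variance bound. It is of order $dV+dT\sqrt V$ online when $V\ge1$. These are the rates of [1]. On a fixed $\ell_1$ ball with $d\ge\epsilon^{-2}$, a single noiseless function already requires $\tilde\Theta(\epsilon^{-5/2})$ queries, as many as the online problem.

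## 5 Conclusions

Formula (2) gives the function query complexity, up to logarithms, on every constraint set and in every parameter range covered by Theorem 2. It is an upper bound for all penalties satisfying Assumption 4. We have not shown it to be tight for each such penalty, and an individual one such as the plain lasso may be easier. The logarithmic factors have not been optimized.

## Appendix A: Supplementary Materials

We use two known facts.

**Lemma 1.**

(i) *([1, Lemma 1]) An $L$-smooth function $\phi$ that is bounded below satisfies $\|\nabla\phi\|^2\le2L(\phi-\inf\phi)$.*

(ii) *([21]) Square-integrable martingale differences $Y_j\in\mathbb R^d$ satisfy $\mathbb E\|\sum_jY_j\|_\infty^2\le C\log(2d)\sum_j\mathbb E\|Y_j\|_\infty^2$.*

### A.1 Convergence Analysis of Algorithm 1

Rescale so that $L=\epsilon=1$. Put
$$e_k=v_k-\nabla f(x_k),\qquad \delta_k=x_{k+1}-x_k,\qquad P_k=f(x_k)+h(x_k)-\inf f\ge0,\qquad k_0=q\lfloor k/q\rfloor.$$

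**Lemma 2.** *Let $\beta\in(0,1)$. If $b_0\ge Cs\log^2(2d)/\beta$ and $\nu$ is small enough, then*
$$s\,\mathbb E\|e_k\|_\infty^2\le\beta\Big(1+\frac{\mathbb EP_{k_0}}{T}+\frac1q\sum_{i=k_0}^{k-1}\mathbb E\|\delta_i\|^2\Big).$$

*Proof.* Along the actual trajectory, replace every difference quotient by the corresponding directional derivative. This changes $v_k$ by at most $CKd\nu$, which is absorbed by taking $\nu$ small.

After the replacement, $e_k$ is a sum of martingale differences, one for each random direction used in $v_k$. For a fixed vector $g$,
$$\mathbb E\|d\langle u,g\rangle u\|_\infty^2\le d^2\big(\mathbb E\langle u,g\rangle^4\ \mathbb E\|u\|_\infty^4\big)^{1/2}\le C\log(2d)\|g\|^2.$$
By Lemma 1(ii), each call $\mathrm{Uni}_t[\phi_\xi]$ therefore contributes at most $C\log^2(2d)\,\mathbb E\|\nabla\phi_\xi(0)\|^2/(tb_0)$ to the bound on $\mathbb E\|e_k\|_\infty^2$.

The ratio $\mathbb E\|\nabla\phi_\xi(0)\|^2/t$ is bounded as follows:

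- In $\mathrm{Fresh}(x_i)$ it is at most $2+2\mathbb EP_i/T$, by Lemma 1(i) and Assumption 3.
- In Step 2 it is at most $2500$, because $\|x_k\|^2\le2500D$.
- In Step 3 at iteration $i+1$ it is at most $\mathbb E\|\delta_i\|^2/q$.

Adding these contributions, and using $P_0\le T$ when $v_0$ is reused, proves the lemma. ∎

**Proof of Theorem 1.** Let $\alpha\in(0,1)$ be a small constant and let $K=\lceil T'/\alpha\rceil$, so that $\alpha K\le2T'$. Define
$$\eta_k=\alpha+2501\,s\|e_k\|_\infty^2/\alpha.$$
If $v$ is a difference of two points of $50\mathcal B$, then $\|v\|_1\le\min\{100r_1,\sqrt d\|v\|\}\le\sqrt s\,(100+\|v\|)$. Young's inequality gives
$$|\langle e_k,v\rangle|\le\tfrac14\|v\|^2+\eta_k.\tag{3}$$
Smoothness and the optimality condition of Step 4 then give
$$P_{k+1}\le P_k-\tfrac12\|\delta_k\|^2-\langle e_k,\delta_k\rangle\le P_k-\tfrac14\|\delta_k\|^2+\eta_k.\tag{4}$$

Let $S_k=\sum_{i<k}\mathbb E\|\delta_i\|^2$. Lemma 2 with $\beta=\alpha^2/(8\cdot2501)$ yields, for $1\le k\le K$,
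$$\sum_{i<k}\mathbb E\eta_i\le4T'+\frac{T'}{4T}\max_{i<k}\mathbb EP_i+\frac{S_k}8.$$
Summing (4), we obtain $\mathbb EP_k+S_k/8\le5T+\frac14\max_{i<k}\mathbb EP_i$. By induction,
$$\mathbb EP_k\le7T,\qquad S_K\le56T,\qquad\sum_{k<K}\mathbb E\eta_k\le6T'+S_K/8.\tag{5}$$

We also need $S_K\le CD$. Compare $x_1$ with $x_K$ in the first proximal subproblem. Smoothness and (3) give
$$P_1-P_K\le\|x_K\|^2+\langle e_0,x_K-x_1\rangle\le CD+\eta_0.$$
Sum (4) over $1\le k<K$ and use $\|\delta_0\|^2\le CD$. This gives $S_K/4\le CD+6T'+S_K/8$. Together with (5), it shows $S_K\le CT'$, with $C$ independent of $\alpha$.

Let $\bar x_k=\mathrm{prox}_{\bar h}(x_k-\nabla f(x_k))$. Firm nonexpansiveness gives $\|\bar x_k-x_{k+1}\|^2\le\langle e_k,\bar x_k-x_{k+1}\rangle$, so $\|\bar x_k-x_{k+1}\|^2\le\frac43\eta_k$ by (3). Hence
$$\mathbb E\|x_\zeta-\bar x_\zeta\|^2\le\frac{2S_K+3\sum_{k<K}\mathbb E\eta_k}{K}\le C\alpha\le0.1$$
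for small $\alpha$. By Markov's inequality and (5), with probability at least $0.76$ we have both $\|x_\zeta-\bar x_\zeta\|\le1$ and $P_\zeta\le50T$.

An exact proximal gradient step does not increase $f+h$. On this event we therefore have $h(x_\zeta^+)\le50T$. Convexity and Assumption 4 give $x_\zeta^+\in50\mathcal B$. Thus $x_\zeta^+=\bar x_\zeta$, and $x_\zeta$ is $\epsilon$-stationary.

The number of queries is at most $C\log^2(2d)$ times
$$N+\frac Kq\min\{N,sD\}+Kqs=O(\mathcal Q).\qquad∎$$

### A.2 Construction of the Hard Instances

From here on, symbols local to Algorithm 1 and Section A.1 are reused. We construct a *short* instance for the first term of (2) and a *long* instance for the second. The long instance is a binary tree. Each leaf hides a sparse vector in noise. Finding that vector reveals a sequence of low-dimensional keys, which open the next leaf.

**Reductions.** If $sV<d_*$, we make all components equal. This replaces $n$ by $1$ and changes $\mathcal Q$ by a factor of at most two.

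Otherwise $N\le2sV$. In the online setting we then use the uniform distribution on $n=\lceil N\rceil$ components, which leaves $N$ unchanged. Letting the algorithm choose the components can only help it. We may therefore assume that $n$ is finite, that $\log n\le C\ell$, and that either $n=1$ or $N\le2sV$.

**Parameters.** We choose constants in the following order: a small absolute $\delta>0$, a large absolute $C_0$, and a large $C_1$ depending on $\delta$, $C_0$ and $c_0$. Put
$$\Lambda=C_0\ell^2,\qquad\kappa=\lceil C_0\ell\rceil,\qquad\Gamma=C_1\ell^4.$$
The hypothesis of Theorem 2 lets us assume $\min\{d,T,D\}\ge\Gamma^5$. Then also $s\ge\Gamma^5$. Rescale so that $L=\Lambda$ and $\epsilon=\delta^2$. This gives
$$\Delta=\frac{\delta^2T}\Lambda,\qquad r_2=\frac{\delta\sqrt D}\Lambda\ge1,\qquad\sigma^2=\delta^2V,\qquad\min\{d,r_1^2\}\le s,\qquad\frac{\delta\sqrt s}\Lambda\le r_1\le r_2\sqrt s.\tag{6}$$

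Let $\bar N=N$ for the short instance and $\bar N=\min\{N,sD\}$ for the long one. Define
$$p=\lfloor d_*/\Gamma\rfloor,\qquad k=\lfloor s/\Gamma^2\rfloor,\qquad\omega^2=\frac{\bar N}{sd_*\Gamma}.$$

Each leaf $t$ has the following independent data, supported on the first $p$ coordinates:

- a *signal* $\theta_t=k^{-1/2}\mathbf 1_I$, where $I$ is a uniform $k$-subset of $[p]$;
- *noise vectors* $w_{t,1},\dots,w_{t,n}\sim\mathcal N(0,\omega^2I_p)$, with average $\bar w_t$.

We set $w_{t,0}=0$, so that the index $0$ denotes the noiseless version of each function below.

**The short instance** has $K=1$ leaf and $J=0$ key registers. Writing $y=x$, its components are
$$f_i(x)=\tfrac12\|y\|^2-\langle\theta_1+w_{1,i},y\rangle.$$

**The long instance.** Let $R$ be the least power of two with $R\ge\max\{4,\sqrt{2\bar N/s}/\Gamma\}$. Then
$$R\le4\min\{\sqrt{\bar N/s},\ \sqrt D/\Gamma\}.\tag{7}$$
We construct this instance only if $R\le T'/\Gamma^2$. Let $K=2^H$ be the largest power of two with $KR\le T'/\Gamma^2$. Let $J=1+\log_2R+2H\le C\ell$.

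Define scales $\rho_1,\dots,\rho_J$ as follows. The first ones are $1,2,4,\dots,R$. For each $l=1,\dots,H$, the next two both equal $\max\{R,\sqrt{2^lR}\}$. The scales are nondecreasing, consecutive scales differ by a factor of at most two, and all are at most $4\sqrt D/\Gamma$.

Choose $J\kappa$ disjoint blocks among the last $\lceil d/2\rceil$ coordinates, each of size
$$m_0=\max\{1,\lfloor r_1^2/(2r_2^2J\kappa)\rfloor\}.$$
They fit because $r_1^2\le dr_2^2$ and $J\kappa\le d/2$. Their normalized indicator vectors form an orthonormal basis of a subspace $E$. Write $x=y+z$, where $y\in E^\perp$ and $z=(z_1,\dots,z_J)\in E$ with *registers* $z_j\in\mathbb R^\kappa$.

We use three fixed smooth maps.

- The function $\varphi(Z)=\sqrt{1+\|Z\|^2}$.
- A radial, nonincreasing bump $\chi$ that equals $1$ for $\|Z\|\le1/8$ and $0$ for $\|Z\|\ge1/4$.
- The truncation $\pi(y)=R\,\vartheta(\|y\|/R)\,y/\|y\|$, where $\vartheta(t)=t$ on $[0,1]$, $0\le\vartheta'\le1$, and $\vartheta$ is constant on $[2,\infty)$.

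The first two derivatives of $\varphi$ and $\chi$ are bounded independently of the dimension. Moreover, $\|\pi(y)\|\le\min\{\|y\|,2R\}$, and the first two derivatives of $\pi$ have norms at most $1$ and $C/R$.

A *gadget* consists of functions $F_0,\dots,F_n$ and a *flag* $g$ with values in $[0,1]$. A gadget of height $j$ depends only on $y,z_1,\dots,z_j$. Leaf $t$ is the gadget of height zero given by
$$F_i=-\langle\theta_t+w_{t,i},\pi(y)\rangle,\qquad g=\chi(y-\theta_t).$$

Let $A$ and $B$ be gadgets of height $j-1$, and let $W$ be a constant with $F_0^B-W\le F_0^A$ everywhere. Draw a new uniform unit vector $u\in\mathbb R^\kappa$, called a *key*. Put
$$Z=z_j/\rho_j,\qquad b=\chi(Z-u),\qquad a=\chi\big((Z-u)/2\big),\qquad\Psi=\varphi(Z-u)-\varphi(Z)-1\in[-2,0].$$
The *join* of $A$ and $B$ is the gadget of height $j$ defined by
$$F_i=(1-b)F_i^A+b\,(F_i^B-W)+\rho_j\big[a+(1-a)g^A\big]\Psi,\qquad g=b\,g^B.\tag{8}$$
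We use two kinds of join.

- In a *relay*, $F^B=F^A$, $g^B\equiv1$ and $W=0$.
- In a *switch*, $B$ is an independent copy of $A$ on the same variables.

Starting from a leaf, apply $1+\log_2R$ relays. Then, for $l=1,\dots,H$, apply a switch with $W=W_{l-1}$ followed by a relay, where
$$W_0=8R,\qquad W_l=2W_{l-1}+4\max\{R,\sqrt{2^lR}\}.$$
The last term of (8) lies in $[-2\rho_j,0]$. By induction, $F_0$ therefore takes values in $[2R-W_l,2R]$ after round $l$, so each switch is admissible. Also,
$$W_l\le2^lR\Big(8+4\sum_{i\ge1}2^{-i/2}\Big)\le18\cdot2^lR.$$

The final gadget has $K$ leaves. With its functions $F_i$, define
$$f_i=U+F_i,\qquad U(x)=\tfrac12\|y\|^2+\sum_j\rho_j\varphi(z_j/\rho_j),\qquad f=\frac1n\sum_{i=1}^nf_i.$$

For each leaf or join $v$, let $\gamma_v(z)$ be the product of the weights $1-b$ or $b$ given to it by the switches above it. These weights are nonnegative and sum to one at each height. Expanding (8) gives
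$$F_i=-\sum_t\gamma_t\langle\theta_t+w_{t,i},\pi(y)\rangle+\sum_{\text{joins }v}\gamma_v\Big(\rho\,[a+(1-a)g^A]\Psi-bW\Big)_v.\tag{9}$$
Every switch has scale at least $R$, so
$$\sum_t\|\nabla_{z_j}\gamma_t\|\le C/R\quad\text{for all }j.\tag{10}$$

Let $\mathcal E$ be the event that, for all $t$ and $i$,
$$\|w_{t,i}\|^2\le\frac{2\bar N}{s\Gamma^2},\qquad\|\bar w_t\|_\infty\le\frac\delta{\sqrt s}.$$
We have $p\omega^2\le\bar N/(s\Gamma^2)$, $p\ge\Gamma^4/2$ and $\omega^2/n\le1/(s\Gamma)$. Gaussian tail bounds and a union bound give $\Pr(\mathcal E)\ge0.99$.

**Lemma 3.** *On $\mathcal E$, both instances satisfy Assumptions 1–3.*

*Proof. Smoothness.* The short instance is $1$-smooth. In the long instance, $\|w_{t,i}\|\le R$, so each leaf has Hessian norm at most $C$.

Let $\Lambda_j$ bound the Hessians at height $j$. The flag $g^A$ in (8) is a product of at most two bumps, each of scale at least $\rho_j/4$. Hence the last term of (8) has Hessian norm at most $C/\rho_j\le C$. A relay therefore adds at most $C$ to $\Lambda_{j-1}$.

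At a switch, $|F_i^A|$, $|F_i^B|$ and $W$ are at most $C\rho_j^2$. By Lemma 1(i), the gradients of $F_i^A$ and $F_i^B$ have norm at most $C\rho_j\sqrt{\Lambda_{j-1}}$. The product rule gives
$$\Lambda_j\le\Lambda_{j-1}+C\sqrt{\Lambda_{j-1}}+C.$$
Thus $\Lambda_J\le CJ^2$. Since $U$ is $1$-smooth, every $f_i$ is $\Lambda$-smooth for large $C_0$.

*Gap.* We have $\|\bar w_t\|^2\le p/s\le T/\Gamma$. The short instance thus has gap at most $1+T/\Gamma$. In the long instance, $\varphi$ is minimized at zero and $\frac12\|y\|^2-\|\bar w_t\|\|y\|\ge-\frac12\|\bar w_t\|^2$. Its gap is therefore at most $W_H+T/\Gamma\le18T/\Gamma^2+T/\Gamma$. Both bounds are at most $\Delta$ by (6).

*Variance.* The variance is zero if $n=1$. Otherwise $\bar N\le2sV$, and (9) and (10) give
$$\|\nabla f_i-\nabla f_0\|^2\le C(J+1)\max_t\|w_{t,i}\|^2\le C\ell V/\Gamma^2\le\sigma^2.$$
The same bound is immediate for the short instance. The variance is at most the second moment about $\nabla f_0$. ∎

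We record three properties of the constraint set. On $\mathcal E$,
$$\theta_t/\delta\in X,\qquad|\langle\bar w_t,y\rangle|\le\delta\max\{1,\|y\|\}\quad\text{whenever }y+z\in X.\tag{11}$$
For the long instance, also
$$\{z\in E:\|z\|\le R_0\}\subseteq X,\qquad R_0:=\frac{c_0r_2}{2\sqrt{J\kappa}}\ge\max\Big\{\frac1\delta,\ 6\sum_j\rho_j\Big\}.\tag{12}$$

For the first part of (11), relations (6) and $D\ge\Gamma^5$ give
$$\|\theta_t\|_1\le\sqrt s/\Gamma\le c_0\delta r_1,\qquad\|\theta_t\|_\infty\le2\Gamma/\sqrt s\le2\Gamma r_2/r_1\le c_0\delta r_2^2/r_1.$$
For the second part, the first $p$ coordinates of $y$ agree with those of $y+z$. Their $\ell_1$ norm is at most $\min\{r_1,\sqrt d\|y\|\}\le\sqrt s\max\{1,\|y\|\}$.

For (12), every $z\in E$ has $\|z\|_\infty\le\|z\|/\sqrt{m_0}$ and $\|z\|_1\le\sqrt{J\kappa m_0}\|z\|$. Since $r_1^2/(4r_2^2J\kappa)\le m_0\le r_1^2/r_2^2$, the ball in (12) lies in $c_0\mathcal P$. The bound on $R_0$ follows from $R_0\ge c\sqrt D/\ell^3$ and $\sum_j\rho_j\le C\ell\sqrt D/\Gamma$, for large $C_1$.

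### A.3 Stationary Points of the Hard Instances

Call a point *quiet up to height $j$* for a function $\Phi$ if

- $\|y\|\le2$;
- $\langle\nabla_y\Phi,y-\theta_t\rangle\le0.01$ for every leaf $t$;
- $\|\nabla_{z_i}\Phi\|\le0.01$ for every $i\le j$.

**Lemma 4.** *Let $(F,g)$ be a gadget of height $j$ in the construction, and let $\tau\ge0$. If $x$ is quiet up to height $j$ for $\Phi=U+F_0-\tau g$, then $g(x)=1$.*

*Proof.* We use induction on $j$. The claim is trivial when $g\equiv1$, as for the second gadget of a relay.

For a leaf, $\pi$ is the identity near $y$, so
$$\nabla_y\Phi=y-\theta_t-\tau\nabla\chi(y-\theta_t).$$
Since $\chi$ is radial and nonincreasing, quietness gives $\|y-\theta_t\|^2\le0.01$. Hence $g=1$.

Now consider a join. We claim that, at $x$, the factor $a+(1-a)g^A$ equals one and has zero $z_j$-gradient. If $\|Z-u\|\le1/4$, this holds because $a=1$ and $\nabla a=0$. Otherwise $b=0$. With $z_j$ frozen, $\Phi$ then differs by a constant from
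$$U+F_0^A-\tau'g^A,\qquad\tau'=-\rho_j(1-a)\Psi\ge0.$$
The induction hypothesis gives $g^A(x)=1$. As $g^A$ does not depend on $z_j$, the claim follows.

Consequently,
$$\nabla_{z_j}\Phi=\nabla\varphi(Z-u)+\rho_j^{-1}\big(F_0^B-W-F_0^A-\tau g^B\big)\nabla\chi(Z-u).$$
The factor in parentheses is nonpositive, so both terms are nonnegative multiples of $Z-u$. Quietness forces $\|\nabla\varphi(Z-u)\|\le0.01$. Thus $\|Z-u\|<1/8$ and $a=b=1$.

With $z_j$ frozen at this value, $\Phi$ differs by a constant from $U+F_0^B-\tau g^B$. The induction hypothesis gives $g^B(x)=1$, and so $g(x)=1$. ∎

We say that $x$ *touches* leaf $t$ if $\|y-\theta_t\|<1/2$. It touches a key $u$ of height $j$ if $\|z_j/\rho_j-u\|<1/2$.

**Lemma 5.** *On $\mathcal E$, every $\epsilon$-stationary point touches the key of height $J$ in the long instance, and touches the only leaf in the short instance.*

*Proof.* Let $\|\mathcal G(x)\|\le\delta$. Then $\|x-x^+\|\le\delta$, and $\lambda=\mathcal G(x)-\nabla f(x)$ is a normal vector to $X$ at $x^+$. The vector $e=\nabla f(x^+)+\lambda$ has norm at most $2\delta$.

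Write $x^+=y+z$, and evaluate all gradients below at $x^+$. Statements about $z$ are void for the short instance. Put
$$\mu=\langle\lambda,x^+\rangle=\max_{x'\in X}\langle\lambda,x'\rangle\ge0.$$
By (11) and (12), $\langle\lambda,\theta_t\rangle\le\delta\mu$ and $\|\lambda_z\|\le\mu/R_0$. We first show that $\mu$ is bounded by an absolute constant.

Suppose that $\|z_j\|>3\rho_j$. All bumps in register $j$ then vanish nearby. By (9), $\nabla_{z_j}f$ is a convex combination of vectors $\nabla\varphi(z_j/\rho_j-u)$ with $\|u\|\le1$. Each has inner product at least $\frac25\|z_j\|$ with $z_j$. Hence $\langle\lambda_{z_j},z_j\rangle\le(2\delta-\frac25)\|z_j\|\le0$.

If instead $\|z_j\|\le3\rho_j$, then $\langle\lambda_{z_j},z_j\rangle\le3\rho_j\mu/R_0$. Summing over $j$ and using (12), we get $\langle\lambda,z\rangle\le\mu/2$. Therefore
$$\langle\lambda,y\rangle\ge\mu/2\ge0.\tag{13}$$

Suppose that $\|y\|>2$. All leaf flags then vanish nearby. The derivative of $\pi$ in the direction $y$ is $\vartheta'y$, so (9) and (11) give
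$$\langle\lambda,y\rangle\le-\|y\|^2+(1+3\delta)\|y\|<0.$$
This contradicts (13). Thus $\|y\|\le2$, and $\pi$ is the identity near $y$.

In (9), leaf flags occur only in the joins of height one, whose scale is one. Hence $\|\nabla_yf_0\|\le C$. Since
$$\nabla_yf_0=e_y-\lambda_y+\sum_t\gamma_t\bar w_t,$$
relations (11) and (13) give $\mu\le C$, with $C$ independent of $\delta$.

Finally, (10)–(13) yield
$$\|\nabla_{z_j}f_0\|\le2\delta+\mu/R_0+C\delta\le C\delta,\qquad\langle\nabla_yf_0,y-\theta_t\rangle\le6\delta+\delta\mu+3\delta\le C\delta.$$
For small $\delta$, the point $x^+$ is therefore quiet up to height $J$ for $f_0$.

In the short instance this gives $\|x^+-\theta_1\|\le0.1$. In the long instance, Lemma 4 shows that the final flag equals one, so $\|z_J/\rho_J-u\|\le1/4$ for the key $u$ of height $J$. Since $\|x-x^+\|\le\delta<1/4$, the lemma follows. ∎

### A.4 Query Complexity of the Hard Instances

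We first bound the cost of one leaf.

**Lemma 6.** *There is an absolute $c_1>0$ with the following property. Let $\theta,w_1,\dots,w_n$ be the data of a leaf, and suppose that*
$$k\le c_1p,\qquad\log M\le c_1\sqrt k,\qquad M\le c_1kp\,\omega^2.$$
*A deterministic procedure makes $M$ measurements $\langle v,\theta+w_i\rangle$, choosing $v$ and $i$ adaptively. It then lists vectors $\hat y_1,\dots,\hat y_M$ of norm at most one. Then*
$$\Pr\big(\max_a\langle\hat y_a,\theta\rangle\ge1/2\big)\le0.01.$$

*Proof.* Apply Gram–Schmidt separately for each component $i$. We may then assume that each measurement vector $v_a$ is zero, or is a unit vector orthogonal to the earlier ones used on the same component. Given $\theta$ and the past, a nonzero measurement has law $\mathcal N(\langle v_a,\theta\rangle,\omega^2)$.

List the support $I$ in random order as $j_1,\dots,j_k$. Let $\mathbb P$ be the joint law of this list and the transcript. Let $\mathbb P_l$ be the corresponding law when the entry $j_l$ of $\theta$ is set to zero.

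Under $\mathbb P_l$, given the transcript and the other indices, $j_l$ is uniform on $p-k+1\ge p/2$ coordinates. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_l\,\|\,\mathbb P)=\sum_{a=1}^M\frac{\mathbb E_l\,v_{a,j_l}^2}{2k\omega^2}\le\frac M{kp\,\omega^2}\le c_1.\tag{14}$$

Since $\theta\ge0$, we may replace each $\hat y_a$ by its entrywise absolute value. For $I'\subseteq[p]$, let $\bar y(I')$ be the average of the $\hat y_a$ with weights proportional to $\exp(\sum_{j\in I'}\hat y_{a,j})$. Its norm is at most one.

The entropy of these weights is at most $\log M$, and adding one index multiplies each weight by at most $3$. Hence
$$\max_a\langle\hat y_a,\theta\rangle\le\langle\bar y(I),\theta\rangle+\frac{\log M}{\sqrt k},\qquad\bar y(I)\le3\,\bar y(I\setminus\{j_l\})\ \text{ entrywise}.\tag{15}$$

Let $\tau=10^{-3}$, and call $l$ *bad* if $\bar y(I\setminus\{j_l\})_{j_l}>\tau/\sqrt k$. A vector of norm at most one has at most $k/\tau^2$ entries of this size. Under $\mathbb P_l$, the index $l$ is therefore bad with probability at most $2c_1/\tau^2$. By (14) and Pinsker's inequality, it is bad under $\mathbb P$ with probability at most
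$$\beta=2c_1/\tau^2+\sqrt{c_1}.$$

By (15), the indices that are not bad contribute at most $3\tau$ to $\langle\bar y(I),\theta\rangle$. By Cauchy–Schwarz, the bad indices contribute at most $\sqrt{\#\{\text{bad }l\}/k}$. Thus
$$\mathbb E\max_a\langle\hat y_a,\theta\rangle\le3\tau+\sqrt\beta+c_1\le0.005$$
for small $c_1$. Markov's inequality completes the proof. ∎

Set $M=\lfloor c_1kp\,\omega^2\rfloor$. Our parameters satisfy the hypotheses of Lemma 6, and
$$c\bar N/\Gamma^4\le M\le N.\tag{16}$$

Order the leaves and keys recursively. In a join, the objects of $A$ come first, then the key, and then, for a switch, the objects of $B$. Number the leaves in this order. The key of height $J$ belongs to a relay, so it comes last.

**Lemma 7.** *For each leaf $t$ there are functions $\alpha_{t,i}$ and $\beta_t$, determined by the objects preceding that leaf, such that*
$$f_i(x)=\alpha_{t,i}(x)-\beta_t(x)\,\langle\theta_t+w_{t,i},\pi(y)\rangle\tag{17}$$
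*whenever $x$ touches neither leaf $t$ nor any later key. For the short instance, $\pi$ is the identity.*

*Proof.* The short instance is immediate. For the long instance, follow the path from leaf $t$ to the final gadget. We show that each gadget on this path has functions of the form (17) and has flag zero at $x$. This is true for the leaf.

Suppose that leaf $t$ belongs to the gadget $A$ of a join. The key of the join is then later, so $a=b=0$. Since $g^A=0$, equation (8) gives $F_i=F_i^A$ and $g=0$.

Suppose instead that it belongs to the gadget $B$ of a switch. Then $A$ and the key precede leaf $t$, so (8) preserves the form (17). Also $g=bg^B=0$. Adding $U$ proves the lemma. ∎

**Proof of Theorem 2.** Consider either instance and a deterministic algorithm. Count its output as one more query, and suppose that it makes at most $KM/2$ queries in total.

Run it against a simulated oracle that starts in stage $1$. In stage $t$, the oracle examines the current query. If the query touches leaf $t$, the oracle moves to stage $t+1$ and examines the same query again. Otherwise it answers with the right side of (17). The simulation stops if stage $K$ is completed.

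*Later keys are unlikely to be touched.* Let $u$ be a key, and let $t$ be the last leaf before it. The queries examined in stages $1,\dots,t$ are independent of $u$. A fixed point touches $u$ only if $u$ lies in a spherical cap of angular radius $30^\circ$, which has probability at most $e^{-c\kappa}$.

There are at most $KJ$ keys and at most $TN$ queries. For large $C_0$, with probability at least $0.99$, no query examined in any stage $t$ touches a key later than leaf $t$. By Lemma 7, all simulated answers are then correct.

*Most stages take at least $M$ queries.* Call stage $t$ *fast* if one of the first $M$ queries examined in it touches leaf $t$. Condition on all objects preceding leaf $t$. This fixes the state on entry to the stage, if it is reached, while the data of leaf $t$ keep their original law.

Each answer in the stage can be computed from one measurement of the kind in Lemma 6. A query that touches leaf $t$ satisfies $\langle y/\|y\|,\theta_t\rangle\ge1/2$. Hence each stage is fast with probability at most $0.01$.

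A completed stage that is not fast answers at least $M$ queries. Completing all $K$ stages within the budget therefore requires at least $K/2$ fast stages. By Markov's inequality, this has probability at most $0.02$.

*Conclusion.* With probability at least $0.96$, the event $\mathcal E$ holds, no later key is touched, and stage $K$ is not completed. The simulated run is then the true run, and its output is not $\epsilon$-stationary by Lemma 5.

Averaging over the random seed gives the same conclusion for randomized algorithms. By Lemma 3, some instance satisfying Assumptions 1–3 then has success probability below $2/3$. So at least $cKM$ queries are necessary.

For the short instance, (16) gives the lower bound $cN/\Gamma^4$. Now let $\bar N=\min\{N,sD\}$. If $R\le T'/\Gamma^2$, the long instance exists, and (7) and (16) give
$$KM\ge\frac{cT'\bar N}{R\,\Gamma^6}\ge\frac{cT'\sqrt{s\bar N}}{\Gamma^6}.$$
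If $R>T'/\Gamma^2$, then (7) gives $T'\sqrt{s\bar N}\le4\Gamma^2N$, so the short instance suffices. In both cases at least $c\mathcal Q/\Gamma^6$ queries are necessary. Since $\Gamma=C_1\ell^4$, the theorem follows. ∎
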